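# Relaxation and Existence of Optimal Controls for McKean-Vlasov Evolution Equations with Controlled Diffusion and Multipath Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study McKean-Vlasov evolution equations on a Hilbert space with Lipschitz coefficients, a compact control set, and an initial moment of order greater than two. The control enters the drift, the diffusion and a bounded signal. The controller sees signal and noise through a nondegenerate linear channel with finitely many constant delays. For every $C_0$-semigroup we identify the closure of the laws produced by observation-adapted controls and prove that it is compact. For continuous costs of quadratic growth, an optimal relaxed control therefore exists in the weak formulation, with no relaxation gap. The relaxed controls are shift-consistent joint laws of the control values along the group generated by the delays. For constant channels with a surjective direct path, every echo that cannot be cancelled gives a problem whose optimal controls must correlate their chattering at different times. For one scalar system, the optimal cost vanishes exactly when the control set, read as a set of Wang tiles, tiles the plane.

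**Keywords:** McKean-Vlasov equation, Hilbert spaces, partial observation, relaxed controls, existence of optimal controls.

**2020 Mathematics Subject Classification:** 93E20, 49J45, 60H15, 93E11.

## 1. Introduction

Optimal controls are usually found by enlarging the class of ordinary controls. The larger class should be compact, and its members should be limits of ordinary controls. Ahmed [1] posed the existence question for McKean-Vlasov equations on Hilbert spaces with controlled diffusion, partial information and a semigroup that need not be compact. He obtained a minimizer within any prescribed set of controls that is compact in a strong metric. His relaxed controls average the diffusion coefficient, which is known to change the problem [3]. For $dx=u\,dW$ with $u=\pm1$, every ordinary control produces a Brownian motion, while the average produces a constant.

Under full information in finite dimensions, the correct relaxation replaces $W$ by a martingale measure [12, 13, 21]. See [11, 20] for McKean-Vlasov equations and [18] for a recent strong formulation. Under partial observation, weak existence theorems go back to [14, 15, 16]. As far as we know, these do not let the control multiply noise that the controller can see. For evolution equations, the existence theorems in [7, 17] use compactness properties of the semigroup.

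Partial information brings a particular obstacle. A rapidly switching control in front of $dW$ creates new noise in the limit, and one has to determine how much of it is observed. Suppose that $dY(t)=dW^1(t)+dW^2(t-1)$ and that the state is
$$\int_0^1w\,dW^2+\int_1^2w\,dW^1$$
for a deterministic sign pattern $w$. If $w(t+1)=w(t)$, the state is a function of $Y$. If $w(t+1)=-w(t)$, it is independent of $Y$. Patterns of both kinds can converge to the same measure-valued control. That limit therefore does not determine what the controller knows.

We solve the relaxation and existence problems for nondegenerate linear channels with finitely many constant delays, commensurate or not. Delayed noise of this kind has been studied for linear systems in [2, 4]. Our results are as follows.

* Under the Lipschitz, moment, growth and nondegeneracy assumptions (A1)–(A4), we describe the closure of the observation-adapted controls explicitly and prove that an optimal relaxed control exists (Theorem 5.5). The semigroup is arbitrary and no convexity is assumed. We know of no earlier result of this generality even without delays.
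* For constant channels with a surjective direct path there is a dichotomy (Theorem 6.2). Either the echoes can be cancelled and ordinary measure-valued controls suffice, or some problem forces every optimal control to correlate its chattering at different times.
* For one fixed channel and scalar system, the optimal cost is a function of the ground-state energy of a planar lattice model specified by the control set (Theorem 6.3).

The optimal controls are weak, in that they come with their own probability spaces. For an arbitrary subfiltration, as allowed in [1], we prove relative compactness of the attainable laws but do not identify their closure.

Several ideas are borrowed. Joint Young measures of delayed control values come from deterministic systems with control delays [22, 23], and we claim no novelty for the deterministic case of Theorem 5.4. Here they are forced by the information, although the state equation has no delay. The stability argument in Section 4 follows the approach of [19]. The decay estimate in Lemma 5.1 follows [10], and the white noise representation in Theorem 5.4 follows [12, 21].

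Sections 2 and 3 give the model and the framework. Section 4 treats the state equation. Section 5 proves the relaxation and existence theorem, and Section 6 shows why the enlarged controls are needed.

## 2. System model

Let $X$, $H$ and $H_0\ne\{0\}$ be real separable Hilbert spaces. Let $I=[0,T]$ and let $U$ be a compact metric space. The state $x$ and the observation $Y$ satisfy
$$dx=Ax\,dt+f(t,x,\mu,u)\,dt+\sigma(t,x,\mu,u)\,dW,\qquad x(0)=x_0,\tag{1}$$
$$dZ=h(t,x,\mu,u)\,dt+dW,\qquad dY(t)=\sum_{j=0}^mC_j(t)\,dZ(t-d_j).\tag{2}$$
Here $\mu(t)$ is the law of $x(t)$, $W$ is a cylindrical Wiener process on $H$, $C_j(t)\in\mathcal L(H,H_0)$, and $0=d_0<\dots<d_m<T$. Vector-valued functions of time are extended by zero outside $I$. Write $Z(a)=\int_I(a,dZ)$ and
$$(\mathcal Ca)(t)=\sum_{j=0}^mC_j(t)a(t-d_j),\qquad a\in L_2(I,H).\tag{3}$$
The second equation in (2) means that $\int_I(\psi,dY)=Z(\mathcal C^*\psi)$ for $\psi\in L_2(I,H_0)$.

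The case $m=0$ is the usual filtering model with correlated noise. Independent sensor noise corresponds to coordinates of $W$ on which $\sigma$ vanishes. If $h=0$, the information is a fixed subfiltration, as in [1].

We use the reference probability formulation. Under $\mathbf P$, let $Z$ be a cylindrical Wiener process independent of $x_0$. Put
$$\mathcal H_t=\mathcal C^*L_2([0,t],H_0),\qquad \mathcal G_t=\sigma\{Z(a):a\in\mathcal H_t\},$$
with null sets added. This is the filtration of $Y$. The class $\mathcal U_r$ of *regular controls* consists of the $\mathcal G_t$-predictable $U$-valued processes.

Given $u\in\mathcal U_r$, we solve (1) with $dW=dZ-h\,dt$. Laws are computed under the Girsanov measure $\mathbf P^u$ that makes $W$ a Wiener process. The precise equations are (5) below. The cost is
$$J(u)=\mathbf E^u\Big\{\int_I\ell(t,x(t),\mu(t),u_t)\,dt+\Phi(x(T),\mu(T))\Big\}.\tag{4}$$

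## 3. Mathematical framework

We write $\mathcal L_2$ for Hilbert-Schmidt operators and $\mathcal P_2(X)$ for probability measures with finite second moment. The Wasserstein distances are $\mathcal W_1$ and $\mathcal W_2$, and $\|\cdot\|_p$ is the norm of $L_p(\Omega)$.

For a compact metric space $K$, let $\mathcal M_1(K)$ be its space of probability measures. Let $\mathcal Y(K)$ be the space of measurable maps $q:I\to\mathcal M_1(K)$, identified when equal almost everywhere. Give it the topology generated by
$$q(g)=\int_I\int_Kg(t,\xi)\,q_t(d\xi)\,dt,\qquad g\in L_1(I,C(K)).$$
This space is compact and metrizable.

Let $q$ be a predictable $\mathcal M_1(K)$-valued process. An *$H$-martingale measure on $K$ with intensity $q$* is a family of continuous real martingales $M_t(\phi)$, $\phi\in C(K,H)$, starting from zero, such that
$$\langle M(\phi),M(\phi')\rangle_t=\int_0^t\int_K(\phi,\phi')\,q_s(d\xi)\,ds.$$
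The integral $M(g)=\int_I\int_Kg\,M(dt,d\xi)$ of a predictable $\mathcal L_2(H,X)$-valued field is defined by the isometry $\mathbf E|M(g)|^2=\mathbf E\,q(|g|^2)$. The Burkholder inequalities and the stochastic Fubini theorem apply as usual. Fixing a dense sequence in $C(K,H)$, we regard $(q,M)$ as a random element of $\mathcal Y(K)\times C(I)^{\mathbb N}$.

The following lemma holds for any $K$ and any separable Hilbert spaces $H$ and $X$.

**Lemma 3.1.** (a) *The laws of all pairs $(q,M)$ form a compact set.*

(b) *Suppose that $(q^k,M^k)\to(q,M)$ almost surely, each pair having its own filtration. Let $g^k$ and $g$ be predictable for the respective filtrations, with*
$$g^k\to g\quad\text{in }L_2\big(\Omega\times I,C(K,\mathcal L_2(H,X))\big).$$
*Then $M^k(g^k)\to M(g)$ in probability. Likewise $q^k(g^k)\to q(g)$ in probability for $X$-valued integrands.*

**Proof.** We have $\mathbf E|M_t(\phi)-M_s(\phi)|^4\le C\|\phi\|^4|t-s|^2$, which gives tightness. Test the martingale and bracket identities against bounded continuous functions of the past. By the same moment bound they pass to weak limits. This proves (a). The argument also applies when the past includes a jointly convergent initial variable.

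For (b), define finite rank operators $T_n$ on $L_2(I,C(K,\mathcal L_2(H,X)))$ by three operations:

1. On each dyadic time interval, take the average over the preceding interval, using zero on the first.
2. Interpolate in $\xi$ from finitely many points by a fine continuous partition of unity.
3. Keep finitely many matrix entries in fixed orthonormal bases.

These operators are contractions, preserve predictability, and converge strongly to the identity as all three approximations are refined.

By density and the isometry, $M^k_t(\phi)\to M_t(\phi)$ in probability for every $\phi$. Thus $M^k(T_ng^k)\to M(T_ng)$ in probability, since these are finite sums of convergent products. Moreover,
$$\|M^k(g^k-T_ng^k)\|_2\le2\|g^k-g\|+\|g-T_ng\|.$$
Let $k\to\infty$ and then $n\to\infty$. The proof for $q^k(g^k)$ is the same. ∎

## 4. Basic assumptions and existence of solutions

Put $b=f-\sigma h$. We make the following assumptions.

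**(A1)** $A$ generates a $C_0$-semigroup $S(t)$ on $X$, and $\mathbf E|x_0|^p<\infty$ for some $p>2$.

**(A2)** The maps $b,\sigma,h$ from $I\times X\times\mathcal P_2(X)\times U$ to $X$, $\mathcal L_2(H,X)$, $H$ are Borel and continuous in the control $\xi$. Uniformly in $(t,\xi)$, they are bounded at $(x,\mu)=(0,\delta_0)$ and Lipschitz for $|x-x'|+\mathcal W_1(\mu,\mu')$. The map $h$ is bounded.

**(A3)** The functions $\ell,\Phi$ are Borel. They are continuous in $(x,\mu,\xi)$, with $\mathcal W_2$ on measures, and bounded in absolute value by $C(1+|x|^2+\mathcal W_2(\mu,\delta_0)^2)$.

**(A4)** The $C_j$ are bounded and piecewise continuous in operator norm, and $\mathcal C:L_2(I,H)\to L_2(I,H_0)$ is onto.

Surjectivity holds whenever $C_0(t)C_0(t)^*$ is uniformly positive definite, since $\mathcal Ca=\psi$ can then be solved in time steps of length $d_1$. A purely delayed channel is also covered if its output is filled with independent noise until the first signal arrives.

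An *input* is a triple $(x_0,q,M)$ on some filtered probability space. Here $x_0$ has the given law and is measurable at time zero, and $M$ is an $H$-martingale measure on $U$ with intensity $q$. Its state equation is
$$\begin{aligned}
x(t)&=S(t)x_0+\int_0^t\!\!\int_US(t-s)b\;q_s(d\xi)ds+\int_0^t\!\!\int_US(t-s)\sigma\,M(ds,d\xi),\\
\beta(t)&=\int_0^t\!\!\int_U(h,M(ds,d\xi))-\frac12\int_0^t\!\!\int_U|h|^2q_s(d\xi)ds,\\
\mu(t)&=\mathbf E\big[e^{\beta(t)}\delta_{x(t)}\big],
\end{aligned}\tag{5}$$
with coefficients evaluated at $(s,x(s),\mu(s),\xi)$.

The *outcome* of the input is the law of $(x,q)$ on $C(I,X)\times\mathcal Y(U)$ under $e^{\beta(T)}\mathbf P$. Its cost is (4) under this measure, with $\ell$ integrated against $q_t$. A regular control has the input
$$q_t=\delta_{u_t},\qquad M_t(\phi)=\int_0^t(\phi(u_s),dZ),$$
and $\mathbf P^u=e^{\beta(T)}\mathbf P$.

**Theorem 4.1.** *Assume* (A1)–(A3). *For every input,* (5) *has a unique continuous solution with $\mathbf E\sup_t|x(t)|^p<\infty$. The outcome and the cost are continuous functions of the law of the input.*

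**Proof.** All constants below are independent of the input. Let $(x^j,\beta^j)$ be the Picard iterates starting from $(0,0)$, with associated measures $\mu^j$. Since $h$ is bounded, $e^{\beta^j}$ is a martingale whose moments of each order are bounded uniformly in $j$ and $t$. Hence $\mathcal W_1(\mu^j(t),\delta_0)\le C\|x^j(t)\|_2$. The Burkholder and Gronwall inequalities give $\sup_{j,t}\|x^j(t)\|_p\le C$.

Take two pairs with these bounds, and test their measures against 1-Lipschitz functions vanishing at zero. Since $p>2$, Hölder's inequality gives
$$\begin{aligned}
\mathcal W_1(\mu,\mu')&\le\mathbf E\big[e^\beta|x-x'|\big]+\mathbf E\big[(e^\beta+e^{\beta'})|\beta-\beta'||x'|\big]\\
&\le C\big(\|x-x'\|_2+\|\beta-\beta'\|_2\big).
\end{aligned}\tag{6}$$
The squared $L_2$ distance $\Delta_j(t)$ between consecutive iterates therefore satisfies $\Delta_{j+1}(t)\le C\int_0^t\Delta_j(s)ds$. The iterates converge in $L_2(\Omega)$, uniformly in $t$ and uniformly over all inputs. The limit solves (5), and the same estimate proves uniqueness.

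Choose $2<r<p$ and $1/r<\alpha<1/2$. The factorization formula [9] reads
$$x(t)=S(t)x_0+\frac{\sin\pi\alpha}{\pi}\int_0^t(t-s)^{\alpha-1}S(t-s)y(s)\,ds.\tag{7}$$
Here $y(t)$ is the sum of the two integrals in the first line of (5), with the extra factor $(t-s)^{-\alpha}$. We have $\sup_t\|y(t)\|_p\le C$. The integral operator in (7) is bounded from $L_r(I,X)$ to $C(I,X)$. Thus $x$ is continuous and $\mathbf E\sup_t|x(t)|^p\le C$.

The finite sums in Lemma 3.1 show inductively that the law of an input determines its joint law with every iterate. It therefore determines the outcome and the cost.

Now let a sequence of inputs converge in law. By Skorokhod's theorem we may assume almost sure convergence, giving each input its natural filtration. Suppose that the $j$th iterates converge in $L_2(\Omega)$ at each time. By (6), (A2) and dominated convergence, the integrands defining the next iterates converge as required in Lemma 3.1(b). The next iterates thus converge in probability, and in $L_2$ by the moment bounds. Since the Picard approximation is uniform over inputs, the solutions satisfy
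$$(x_k(t),\beta_k(t))\to(x(t),\beta(t))\quad\text{in }L_2(\Omega),\qquad t\in I.$$

Another application of Lemma 3.1(b) gives $y_k(t)\to y(t)$ in probability for each $t$. The $L_p$ bound gives convergence in $L_r(\Omega\times I,X)$. By (7), $x_k\to x$ in $C(I,X)$ in probability. Also $e^{\beta_k(T)}\to e^{\beta(T)}$ in $L_1$, so the outcomes converge.

The measures $\mu_k(t)$ have bounded $r$th moments and hence converge in $\mathcal W_2$. By (A3), the running cost integrands converge in probability in $L_1(I,C(U))$, and the terminal costs converge in probability. Finally, $e^{\beta_k(T)}(1+\sup_t|x_k(t)|^2)$ is uniformly integrable. Hence the costs converge. ∎

**Corollary 4.2.** *Under* (A1)–(A2), *the outcomes of all inputs form a compact set. In particular, controls adapted to any given subfiltration have a relatively compact set of outcomes.*

**Proof.** Combine Lemma 3.1(a) with Theorem 4.1 for the zero cost. ∎

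## 5. Existence of optimal control

We now determine which inputs are limits of regular controls. Let $\Gamma$ be the additive group generated by the delays, and put $\Gamma_+=\Gamma\cap[0,\infty)$. The group may be dense in $\mathbb R$. By (A4), $\mathcal H_t$ is closed. Let $P_t$ be the orthogonal projection onto it.

**Lemma 5.1.** *Under* (A4) *there are measurable maps $V_\gamma:I\to\mathcal L(H,H_0)$, $\gamma\in\Gamma_+$, with $\sum_\gamma\sup_t\|V_\gamma(t)\|<\infty$, such that the operator*
$$(Va)(t)=\sum_{\gamma\in\Gamma_+}V_\gamma(t)a(t-\gamma)$$
*satisfies*
$$VV^*=1,\qquad V^*1_{[0,t]}V=P_t\quad(t\in I).\tag{8}$$

**Proof.** Rescale the channel so that $\sum_j\sup_t\|C_j(t)\|\le1$. Then $R=\mathcal C\mathcal C^*$ satisfies $\kappa\le R\le1$ for some $\kappa\in(0,1)$.

An *orbit* is a set $O=(s+\Gamma)\cap I$. Discard the countably many times whose orbit contains $0$, $T$, or a discontinuity of some $C_j$. Formula (3) also defines a contraction from $\ell_2(O,H)$ to $\ell_2(O,H_0)$. The bound $R\ge\kappa$ holds there too. Indeed, for finitely supported $(\psi_s)_{s\in O}$, apply the $L_2$ bound to $\varepsilon^{-1/2}\sum_s\psi_s1_{[s,s+\varepsilon]}$ and let $\varepsilon\to0$.

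Put $R_t=1_{[0,t]}R1_{[0,t]}$. Both on $L_2$ and on an orbit, the projection onto the range of $\mathcal C^*1_{[0,t]}$ is
$$P_t=\mathcal C^*Q_t\mathcal C,\qquad Q_t=\sum_{k\ge0}(1_{[0,t]}-R_t)^k1_{[0,t]}.\tag{9}$$
Here $Q_t$ inverts $R_t$ on functions supported in $[0,t]$.

Give each orbit the word metric of the generators $\pm d_j$. The $k$th term of $Q_t$ has norm at most $(1-\kappa)^k$ and connects only points at distance at most $2k$. Balls in $\Gamma$ grow polynomially. Consequently, the entries of $Q_t$, $\mathcal C^*Q_t$ and $P_t$ between $s$ and $s-\gamma$ are bounded by a summable function of $\gamma$, uniformly in $s$ and $t$.

Fix an orbit. For $s\in O$, let $\iota_s:H_0\to\ell_2(O,H_0)$ be the coordinate embedding, and put
$$\Lambda_s=\iota_s^*Q_s\iota_s\ge1,\qquad e_s=\mathcal C^*Q_s\iota_s\Lambda_s^{-1/2}.$$
Then $e_s^*e_s=1$. If $\psi$ is supported in $[0,s]$, then $\mathcal C^*\psi$ is orthogonal to $\mathcal C^*\ell_2(O\cap[0,s),H_0)$ exactly when $R_s\psi$ is supported at $s$. Hence $e_se_s^*=P_s-P_{s-}$, and the ranges of the $e_s$ are mutually orthogonal. Since $\mathcal C^*$ is bounded below, $t\mapsto P_t$ is strongly right continuous and has no other jumps. Also $P_0=0$.

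We must exclude a continuous part. Let $a$ be a unit vector supported at one point $r\in O$, and consider the nondecreasing function $t\mapsto(P_ta,a)$. Keeping only the first $k$ terms in (9) changes it by at most $(1-\kappa)^k/\kappa$. The truncated function depends on $t$ only through $B_k\cap[0,t]$, where $B_k$ is the ball of radius $2k+1$ about $r$. It is therefore constant on each of at most $|B_k|+1$ intervals covering $I$. The continuous part of $(P_ta,a)$ thus has total increase at most
$$2(|B_k|+1)(1-\kappa)^k/\kappa\longrightarrow0.$$
So the nonnegative operator $P_t-\sum_{s\le t}e_se_s^*$ annihilates every such $a$, and is zero.

Define $V_\gamma(s)=e_s(s-\gamma)^*$, with value zero at discarded times and when $\gamma>s$. The function $e_s$ vanishes after time $s$. The series (9) gives measurability and the required summability, and we have proved (8) on every retained orbit. Sums of weighted shifts with summable bounds are multiplied and transposed by the same rules on $L_2$ as on orbits. Thus (8) holds on $L_2$. ∎

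By (8), the formula $\int_I(\psi,d\nu)=Z(V^*\psi)$ defines a cylindrical Wiener process $\nu$ on $H_0$ whose filtration is $\mathcal G_t$.

**Lemma 5.2.** *Assume* (A4). *Let $a\in L_2(\Omega\times I,H)$ be $\mathcal G$-predictable and vanish after time $t$. Under $\mathbf P$, given $x_0$ and $\mathcal G_t$, the variable $\int_I(a,dZ)$ is Gaussian with mean $\int_0^t(Va,d\nu)$ and variance*
$$\|(1-P_t)a\|^2=\|a\|^2-\|1_{[0,t]}Va\|^2.$$
*The operators and the $L_2(I)$ norms are applied pathwise.*

**Proof.** First let $a=\sum_i\alpha_ia_i$ be a finite sum, where $\alpha_i$ is bounded and $\mathcal G_{t_i}$-measurable, and $a_i$ is deterministic with support in $[t_i,t]$. Then
$$\int_I(a,dZ)=\sum_i\alpha_i\int_0^t(Va_i,d\nu)+\sum_i\alpha_iZ((1-P_t)a_i).$$
Since $Va_i$ vanishes before $t_i$, the first sum is the Itô integral $\int_0^t(Va,d\nu)$. The Gaussian vector $(Z((1-P_t)a_i))_i$ is independent of $(x_0,\mathcal G_t)$. This proves the assertion for simple $a$. The general case follows by $L_2$ approximation in the conditional characteristic function. ∎

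Let $\Xi=U^{\Gamma_+}$, a compact metrizable space. The coordinate $\eta_\gamma$ of $\eta\in\Xi$ represents the control value used $\gamma$ time units earlier. Define $(\tau_\gamma\eta)_{\gamma'}=\eta_{\gamma+\gamma'}$, and fix $u_*\in U$.

**Definition 5.3.** Extend $\rho\in\mathcal Y(\Xi)$ to negative times by the Dirac mass at the constant sequence $u_*$. Call $\rho$ *consistent* if
$$\rho_t\circ\tau_\gamma^{-1}=\rho_{t-\gamma}\qquad\text{for all }\gamma\in\Gamma_+\text{ and almost all }t\in I.\tag{10}$$
A *relaxed control* is the law of a pair $(\rho,N)$, where $N$ is an $H_0$-martingale measure on $\Xi$ whose intensity $\rho$ is almost surely consistent. The set of relaxed controls is denoted by $\mathcal U_{ad}$.

A regular control, extended by $u_*$ to negative times, defines the relaxed control
$$\rho_t=\delta_{\mathbf u_t},\qquad N_t(\psi)=\int_0^t(\psi(\mathbf u_s),d\nu),\qquad \mathbf u_t=(u_{t-\gamma})_{\gamma\in\Gamma_+}.$$

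We use the following case of the Connes-Feldman-Weiss theorem [8]. Off an invariant null set, the orbit relation of a countable group of translations of $\mathbb R$ is an increasing union of Borel equivalence relations with finite classes.

**Theorem 5.4.** *Under* (A4), *the set $\mathcal U_{ad}$ is compact and $\mathcal U_r$ is dense in it.*

**Proof.** Condition (10) is closed in $\mathcal Y(\Xi)$, so compactness follows from Lemma 3.1(a).

Consider finite vectors
$$\Theta=\big((\rho(g_i))_i,(N(g'_j))_j\big)$$
whose test functions have the form $1_{[0,r]}(t)\psi(\eta)$. We require that each $\psi$ be continuous and depend only on the coordinates in a finite set $F\subset\Gamma_+$. The $g_i$ are scalar, and the $g'_j$ take values in a finite dimensional subspace $\mathbb R^n\subset H_0$.

The laws of these vectors depend continuously on the relaxed control and together determine it. By compactness they generate the topology. It therefore suffices to fix $(\rho,N)$ and one vector $\Theta$, and to approximate its law by regular controls.

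Map every coordinate to a nearest point of a fine finite net in $U$ containing $u_*$. The image of $(\rho,N)$ is again a relaxed control, and $\Theta$ changes arbitrarily little in $L_2$. We may thus assume that $U$ is finite and ordered.

*Step 1: consistent sampling.* Fix $\varepsilon>0$. By [8], there are a Borel subrelation of the orbit relation on $I$, with finite classes, and a Borel set $I'$ with $|I\setminus I'|<\varepsilon$, such that for $t\in I'$ all nonnegative points of $t-F$ belong to the class of $t$.

For $t\in I$, list the members of its class up to time $t$ as $t_1<\dots<t_k=t$. Let $\pi_t$ be the law of $(\eta_{t-t_1},\dots,\eta_{t-t_k})$ under $\rho_t$. Divide $[0,1)$ into consecutive intervals of lengths $\pi_t(a)$, $a\in U^k$, in lexicographic order. Put $v(t,\theta)=a_k$ on the interval labelled $a$, and put $v=u_*$ at negative times. The field $v$ is predictable, being a Borel function of $(t,\theta,\rho_t)$.

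By (10), $\pi_{t_i}$ is the marginal of $\pi_t$ on the first $i$ coordinates. The partitions are therefore nested, and $v(t_i,\theta)=a_i$ on the interval labelled $a$. Hence, almost everywhere on $I'\times\Omega$, the map
$$\mathbf v_t(\theta)=(v(t-\gamma,\theta))_{\gamma\in F}$$
carries Lebesgue measure to the $F$-marginal of $\rho_t$.

*Step 2: white noise.* Enlarge the probability space by an independent $\mathbb R^n$-valued white noise $B'$ on $I\times[0,1)$. Let $\varphi\in L_2([0,1),\mathbb R^n)$. For $t\in I'$, let $\bar\varphi_t(a)$ be the mean of $\varphi$ over $\{\mathbf v_t=a\}$. Put $\bar\varphi_t(a)=0$ if this set is null or $t\notin I'$. Define
$$B_t(\varphi)=\int_0^t\!\!\int_\Xi(\bar\varphi_s(\eta|_F),N(ds,d\eta))+\int_0^t\!\!\int_0^1(\varphi-\bar\varphi_s\circ\mathbf v_s,B'(ds,d\theta)).$$
By Step 1 and Pythagoras' theorem, its bracket is $t\|\varphi\|^2$. Lévy's characterization shows that $B$ is a white noise in the enlarged filtration.

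The defining formula extends by isometry to predictable integrands. For the integrand $1_{I'}g'_j(t,\mathbf v_t)$, its second term vanishes and its first term is $N(1_{I'}g'_j)$. Thus $\Theta$ is within $C\sqrt\varepsilon$ in $L_2$ of the vector $\Theta(v)$ with entries
$$\int_I\!\int_0^1g_i(t,\mathbf v_t(\theta))\,d\theta\,dt,\qquad \int_I\!\int_0^1(g'_j(t,\mathbf v_t(\theta)),B(dt,d\theta)).\tag{11}$$

*Step 3: discretization.* The map $v\mapsto\Theta(v)\in L_2$ is continuous under convergence in measure of predictable fields. We may therefore assume that
$$v=\alpha_{i,c}\quad\text{on }(s_i,s_{i+1}]\times\Delta_c.$$
Here $(s_i)$ is a finite time grid, $\Delta_1,\dots,\Delta_L$ are equal intervals partitioning $[0,1)$, the vector $\alpha_i=(\alpha_{i,c})_c$ is measurable at time $s_i$, and $\alpha_0\equiv u_*$.

Refine the grid once by adding its translates by $F$ that lie in $I$, and the times $r$ of the test functions. Keep the same notation. The integrands in (11) are now constant on each rectangle, with values determined by the $\alpha_i$.

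Let $G_i=(G_{i,c})_c$ be the normalized increments of $B$ over the rectangles in the $i$th time interval. This is a standard Gaussian vector independent of $(\alpha_0,G_0,\dots,G_{i-1},\alpha_i)$. Successive sampling from conditional laws gives Borel maps $a_i$, with $a_0\equiv u_*$, such that
$$\big(a_i(\zeta,G_0,\dots,G_{i-1}),G_i\big)_i\overset{\rm law}{=}(\alpha_i,G_i)_i,\tag{12}$$
where $\zeta$ is an independent standard normal variable.

*Step 4: resonant chattering.* By Dirichlet's approximation theorem, there is a sequence of integers $k\to\infty$ along which $kd_j\to0$ modulo one for every $j$. Put
$$I^k_{i,c}=\{t\in(s_i,s_{i+1}]:kt\bmod1\in\Delta_c\}.$$
Then $|I^k_{i,c}|\to(s_{i+1}-s_i)/L$. On the original probability space, use the $n$ relevant components of $\nu$ to define
$$G^k_{i,c}=|I^k_{i,c}|^{-1/2}\int_{I^k_{i,c}}d\nu.$$
Let $\zeta^k$ be the integral, against one component of $\nu$, of a unit vector in $L_2(0,s_1)$ orthogonal to all the indicators of $I^k_{0,c}$. These variables are independent standard Gaussians. The formula
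$$u^k_t=a_{i,c}(\zeta^k,G^k_0,\dots,G^k_{i-1}),\qquad t\in I^k_{i,c},$$
defines a regular control.

Outside a deterministic set of times whose measure tends to zero, $kt$ and $k(t-\gamma)$ lie modulo one in the same $\Delta_c$ for every $\gamma\in F$. Up to an error tending to zero in $L_2$, the vector $\Theta$ of $u^k$ is therefore given by the finite sums (11), with $G^k_i$ in place of $G_i$ and $|I^k_{i,c}|$ in place of the areas of the rectangles. By (12), it converges in law to $\Theta(v)$. ∎

For deterministic $\phi\in L_2(I,C(U,H))$, put
$$(\mathbf V\phi)(t,\eta)=\sum_{\gamma\in\Gamma_+}V_\gamma(t)\phi(t-\gamma,\eta_\gamma).$$
By Lemma 5.1, this belongs to $L_2(I,C(\Xi,H_0))$. Given $\rho$, let $q_t$ be the law of $\eta_0$ under $\rho_t$. We can now state the main result.

**Theorem 5.5.** *Assume* (A1)–(A4).

(i) *Each relaxed control extends to exactly one joint law of $(x_0,\rho,N,M)$ such that $x_0$ is independent of $(\rho,N)$, the triple $(x_0,q,M)$ is an input in its natural filtration, and*
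$$\mathbf E\big[e^{iM(\phi)}\mid x_0,\rho,N\big]=\exp\Big\{iN(\mathbf V\phi)-\tfrac12q(|\phi|^2)+\tfrac12\rho(|\mathbf V\phi|^2)\Big\}\tag{13}$$
*for all $\phi\in L_2(I,C(U,H))$. For a regular control this gives its original input.*

(ii) *The resulting outcome and cost are continuous on $\mathcal U_{ad}$. The set of relaxed outcomes is compact and equals the closure of the set of regular outcomes.*

(iii) *An optimal relaxed control exists, and*
$$\min_{\mathcal U_{ad}}J=\inf_{\mathcal U_r}J.$$

**Proof.** Let $\mathcal S$ be the set of joint laws with the properties in (i), as the relaxed control varies. It is tight by Lemma 3.1(a).

It is also closed. Independence and both martingale measure properties pass to limits. To treat (13), use an almost surely convergent representation. Lemma 3.1(b) gives convergence in probability of $M(\phi)$ and $N(\mathbf V\phi)$. The other two terms in the exponent are bounded continuous functions of $\rho$. Thus (13), tested against bounded continuous functions of $(x_0,\rho,N)$, passes to the limit. Hence $\mathcal S$ is compact.

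The projection $\mathcal S\to\mathcal U_{ad}$ is continuous. It is injective because (13) determines the conditional law of $M$. Its image contains $\mathcal U_r$, by Lemma 5.2 with $t=T$ and $a(s)=\phi(s,u_s)$. By Theorem 5.4 it is onto, and so it is a homeomorphism. This proves (i).

Theorem 4.1 now gives continuity of the outcome and the cost. The remaining assertions follow from compactness and density in Theorem 5.4. ∎

**Remark 5.6.** Suppose that $m=0$ and $C_0$ is the orthogonal projection onto $H_0\subset H$. Then $\Xi=U$, $\rho=q$ and $V=C_0$. Formula (13) says that the $H_0$-component of $M$ is $N$, and that the other component is conditionally a Gaussian white noise with intensity $q$. The relaxed controller observes all of $N$, and not only its total mass.

**Remark 5.7.** Theorem 5.4 has no direct analogue for general time-dependent delays. There is a finite family of smooth increasing maps between subintervals of $[0,1]$, with bounded derivatives, whose images together enlarge every set of measure at most $1/2$ by a fixed factor [6]. A sign pattern with mean near zero cannot be almost invariant under these maps. Yet the law that assigns one common fair sign to all times is consistent.

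## 6. Necessity of the enlarged controls

Throughout this section $h=0$, so $W=Z$. Let $K$ be compact, let $U=K\times[-\pi,\pi]$, and write $u=(w,z)$. The $K$-component of $\eta_\gamma$ is denoted by $w_\gamma$.

Fix $0<t_1<t_2\le T$ and a bounded $\phi\in L_2(I,C(K,H))$ vanishing after $t_1$. Consider the scalar problem
$$dx=(\phi(t,w),dW)+\frac{1_{(t_1,t_2]}(t)}{t_2-t_1}\,z\,dt,\qquad x(0)=0,\qquad J_0=\mathbf E[1-\cos x(T)].\tag{14}$$
Put $D_t(w)=\|(1-P_t)\phi(\cdot,w(\cdot))\|^2$.

**Lemma 6.1.** *Assume* (A4). *Every regular control satisfies*
$$J_0\ge\mathbf E\big[1-e^{-D_{t_2}(w)/2}\big].$$
*For every $\mathcal G$-predictable $w$, some $\mathcal G$-predictable $z$ gives $J_0=\mathbf E[1-e^{-D_{t_1}(w)/2}]$.*

**Proof.** By Lemma 5.2, $x(T)$ is conditionally Gaussian given $\mathcal G_{t_2}$, with variance $D_{t_2}(w)$. This proves the inequality. For the second assertion, choose $z$ on $(t_1,t_2]$ congruent modulo $2\pi$ to $-\mathbf E[x(t_1)\mid\mathcal G_{t_1}]$, and condition on $\mathcal G_{t_1}$. ∎

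**Theorem 6.2.** *Let the $C_j$ be constant and let $C_0$ be onto.*

(a) *If $\ker C_0\subset\ker C_j$ for all $j$, then $\mathcal G_t$ is the filtration of $C_0Z$. For every problem satisfying* (A1)–(A3), *Theorem 5.5 then applies with $\Gamma=\{0\}$, that is, with $\mathcal M_1(U)$-valued controls.*

(b) *Otherwise there are a delay $d$, a number $\varepsilon>0$, and a problem satisfying* (A1)–(A3), *with $X=\mathbb R^2$ and $K=\{-1,1\}$, whose value is zero and which has the following property. For every optimal relaxed control, almost surely and for almost all $t\in[d,d+\varepsilon]$, the coordinates $w_0$ and $w_d$ are the same fair sign under $\rho_t$. If they are instead independent fair signs there, the cost is at least a fixed positive constant.*

**Proof.** If $\ker C_0\subset\ker C_i$, then $C_i$ factors boundedly through $C_0$. As long as only such echoes have arrived, $C_0Z$ can be recovered from $Y$ in time steps of length $d_1$. This statement concerns only the channel, so it holds for any $h$ and proves (a).

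For (b), let $j$ be the first index for which the inclusion fails, and put $d=d_j$. The preceding argument gives
$$\mathcal H_d=L_2([0,d],(\ker C_0)^\perp).\tag{15}$$
With $d_{m+1}=T$, choose $0<2\varepsilon<\min(d_1,d_{j+1}-d)$. Put $t_1=d+\varepsilon$ and $t_2=d+2\varepsilon$.

Choose $y\in H_0$ such that the projection $a_0$ of $C_j^*y$ onto $\ker C_0$ is nonzero. Let $a_1=C_0^*y$, and choose $a_2$ with $C_0a_2=-C_ja_0$. Then $(a_1,a_2)=-|a_0|^2$. In (14), take
$$\phi(t,w)=w\big(a_01_{[0,\varepsilon]}(t)+a_11_{[d,d+\varepsilon]}(t)\big).$$
Add the state $\tilde x(t)=\int_0^tw\,ds$, and let $J=J_0+\mathbf E\int_I\tilde x^2dt$.

Suppose that $w$ is deterministic and $d$-periodic. Then $\phi(\cdot,w)$ differs from $\mathcal C^*(wy1_{[d,d+\varepsilon]})$ by an element of the space (15). Hence $D_{t_1}(w)=0$. Square waves of period $d/k$ also make $\tilde x$ tend uniformly to zero. By Lemma 6.1, the value is zero.

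For an arbitrary path $w$, let $g(s)=(w(s)-w(s+d))1_{[0,\varepsilon]}(s)$, and put
$$a(t)=g(t)a_0+g(t-d)a_2.$$
We claim that $\mathcal Ca=0$ on $[0,t_2]$. Indeed, $C_ia_0=0$ for $i<j$, the terms $C_ja_0$ and $C_0a_2$ cancel, and all other terms arrive after $t_2$. Thus $a\perp\mathcal H_{t_2}$. Moreover,
$$(\phi(\cdot,w),a)=|a_0|^2\|g\|^2,\qquad \|a\|^2=(|a_0|^2+|a_2|^2)\|g\|^2.$$
It follows that $D_{t_2}(w)\ge2c\|g\|^2$ for a constant $c>0$. Lemma 6.1 gives
$$J\ge\mathbf E\Big[1-\exp\Big\{-c\int_d^{d+\varepsilon}\!\!\int_\Xi(w_0-w_d)^2\,\rho_t(d\eta)\,dt\Big\}\Big]+\mathbf E\int_I\tilde x^2dt.\tag{16}$$
By continuity and density, (16) holds for all relaxed controls.

If $J=0$, both terms vanish. The second forces $w_0$ to have mean zero under $\rho_t$ for almost all $t$, and the first forces $w_0=w_d$ on $[d,d+\varepsilon]$. For independent fair signs, (16) gives $J\ge1-e^{-2c\varepsilon}$. ∎

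The next theorem shows how complicated the required correlations can be. Choose $\alpha_1,\alpha_2\in(0,1)$ such that $1,\alpha_1,\alpha_2$ are rationally independent, and put
$$(\delta_1,\delta_2,\delta_3,\delta_4)=(\alpha_1,1-\alpha_1,\alpha_2,1-\alpha_2).$$
Let $i\mapsto i'$ interchange 1 with 2 and 3 with 4. Take $T=2$ and eight independent Brownian motions $W^i,\tilde W^i$. Consider
$$\begin{aligned}
dY^i(t)&=dW^i(t)+d\tilde W^i(t-\delta_i),\qquad i=1,\dots,4,\\
dx&=\sum_{i=1}^4\Big(1_{[\delta_i,1]}w^i\,dW^i+1_{[0,1-\delta_i]}w^{i'}d\tilde W^i\Big)+1_{(1,2]}z\,dt,
\end{aligned}\tag{17}$$
with $x(0)=0$ and cost $J_0$. Only the nonempty compact set $K\subset\mathbb R^4$ of allowed values of $w$ will vary.

Regard a point of $K$ as a square tile whose coordinates label its west, east, south and north sides. For $\chi\in K^{\mathbb Z^2}$, define
$$\mathcal E(\chi)=\big(\chi^2_{(0,0)}-\chi^1_{(1,0)}\big)^2+\big(\chi^4_{(0,0)}-\chi^3_{(0,1)}\big)^2.$$
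The ground-state energy $e(K)$ is the minimum of $\lambda(\mathcal E)$ over translation-invariant probability measures $\lambda$ on $K^{\mathbb Z^2}$.

Every consistent $\rho$ determines such a measure. For almost every $t\in[0,1)$, condition (10) and Kolmogorov's theorem give a joint law of the $w$-values at all times in $(t+\Gamma)\cap[0,1)$. The map $k\mapsto t+k\cdot\alpha\bmod1$ identifies $\mathbb Z^2$ with this set. Averaging over $t$ gives a measure $\lambda_\rho$, which is invariant because rotations preserve Lebesgue measure.

**Theorem 6.3.** *For every nonempty compact $K\subset\mathbb R^4$, the value of problem* (17) *is*
$$1-e^{-e(K)/4}.$$
*For every optimal relaxed control, $\lambda_\rho(\mathcal E)=e(K)$ almost surely.*

**Proof.** The problem has the form (14) with $t_1=1$ and $t_2=2$. For $t\in[\delta_i,1]$, both $P_1$ and $P_2$ average the coefficient of $dW^i(t)$ with that of $d\tilde W^i(t-\delta_i)$. For a regular control, therefore,
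$$D_1(w)=D_2(w)=\frac12\sum_{i=1}^4\int_{\delta_i}^1\big(w^i(t)-w^{i'}(t-\delta_i)\big)^2dt.$$
Splitting each rotation at the point where it wraps around gives, for every consistent $\rho$,
$$\lambda_\rho(\mathcal E)=\sum_{i=1}^4\int_{\delta_i}^1\int_\Xi\big(w^i_0-w^{i'}_{\delta_i}\big)^2\rho_t(d\eta)\,dt.$$
This is continuous in $\rho$. Lemma 6.1, with Theorems 5.4 and 5.5, now gives
$$J_0\ge\mathbf E\big[1-e^{-\lambda_\rho(\mathcal E)/4}\big]\ge1-e^{-e(K)/4}\tag{18}$$
on $\mathcal U_{ad}$.

Conversely, let $\chi$ have a minimizing invariant law $\lambda$. Each $\gamma\in\Gamma$ has a unique expression $k_0+k\cdot\alpha$, with $k_0\in\mathbb Z$ and $k\in\mathbb Z^2$. Let $\rho_t$ be the law of the sequence with $\eta_\gamma=(\chi_{-k},0)$ for $\gamma\le t$ and $\eta_\gamma=u_*$ otherwise. Invariance of $\lambda$ gives (10), and $\lambda_\rho=\lambda$.

Together with a Gaussian white noise of this deterministic intensity, $\rho$ defines a relaxed control. Approximate it by regular controls using Theorem 5.4, and replace their $z$-components by those of Lemma 6.1. Their costs tend to $1-e^{-e(K)/4}$. This proves the formula for the value. Equality in (18) gives the last assertion. ∎

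A *tiling* by $K$ is a configuration in $K^{\mathbb Z^2}$ in which all adjacent labels agree.

**Corollary 6.4.** (a) *The value of* (17) *is zero if and only if $K$ tiles the plane. For finite sets $K\subset\mathbb Z^4$, it is undecidable whether the value is zero.*

(b) *Let $\Sigma\subset\{0,1\}^{\mathbb Z^2}$ be a closed translation-invariant set with a unique invariant probability measure. There is a compact $K$ such that, for every optimal relaxed control of* (17), *the stationary field $\lambda_\rho$ is almost surely isomorphic to that measure.*

**Proof.** An invariant measure of zero energy is carried by tilings. Conversely, the tilings form a compact invariant set, which carries an invariant measure if it is nonempty. This proves the equivalence in (a). Berger [5] proved that it is undecidable whether a finite set of such tiles tiles the plane.

For (b), let $\iota:\Sigma\to\mathbb R$ be a continuous injection, and let $T_1,T_2$ be the two unit translations. Take
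$$K=\{(\iota(s),\iota(T_1s),\iota(s),\iota(T_2s)):s\in\Sigma\}.$$
A tiling is determined by its tile at the origin, and this identifies the space of tilings with $\Sigma$, compatibly with translations. By Theorem 6.3, $\lambda_\rho$ is almost surely the unique invariant measure on this space. ∎
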